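\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sep}{Sep}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tA}{\tilde A}
\newcommand{\ot}{\otimes}
\newcommand{\id}{\mathrm{id}}
\newcommand{\LHV}{\mathrm{LHV}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Quantum de Finetti Theorems under Local Measurements\\ by Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brand\~ao and Harrow proved two de Finetti theorems whose error, as seen by local
measurements, depends only logarithmically on the dimension. We give short proofs of
both, for finite-dimensional quantum systems and for non-signaling distributions on
finite alphabets with independently drawn questions. Each theorem is read as a lower
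bound on the entropy of one subsystem, and in that form it follows by induction on the
number of subsystems.
\begin{itemize}
\item If a $k$-extendible state on $AB$ is at distance $\delta$ from the separable
states under one-way LOCC from $B$ to $A$, then $A$ has entropy at least $k\delta^2/2$.
The same induction gives all of the bipartite theorem with its original constant: a
random channel on $A$, rounding for a fixed measurement on $B$, and the non-signaling
version.
\item Any $l$ subsystems of a permutation-invariant state on $k$ subsystems of
dimension $d$ are within $\sqrt{l(l-1)\ln d/(k-l+1)}$ of a mixture of tensor powers
under one-way adaptive measurements. This lowers the bounds of Brand\~ao--Harrow and
Li--Smith by a factor of about $\sqrt2$ for large $l$.
\end{itemize}
The proofs use Pinsker's inequality, the monotonicity of relative entropy under
measurement, and the convexity of the distance to a convex set. They need no
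conditional mutual information, no minimax argument, and no search for a good
measurement to condition on.
\end{abstract}

\section{Background}

A finite de Finetti theorem says that a few subsystems of a large symmetric system look
like a mixture of independent copies. For probability distributions the error need not
depend on the alphabet~\cite{DF80}. For quantum states compared in trace norm it must
grow polynomially with the local dimension~\cite{CKMR07}, which is prohibitive when each
subsystem holds many qubits.

Restricting the observer changes this. Brand\~ao, Christandl and Yard~\cite{BCY11}
obtained a logarithmic dependence for two parties who measure locally and communicate in
one direction. Brand\~ao and Harrow~\cite{BH17} proved two theorems that go further. In
the first, the dimension of $A$ is replaced by the output dimension of a random channel
applied to it. The second treats any number of parties. Both have versions for
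non-signaling distributions, and they have been applied to free games, unentangled
proofs, polynomial optimization and tomography~\cite{BH17}, and to mean-field
limits~\cite{Rou20}. Li and Smith~\cite{LS15} extended the quantum part of the second
theorem to adaptive one-way measurements.

The proofs in \cite{BH17,LS15} share a central step. One looks for a measurement of the
spare subsystems after which \emph{every} further measurement is uninformative. This is
done by expanding a mutual information over all the spare subsystems and optimizing
their measurements one after another. The point of this paper is that the step can be
left out.

\section{Results}

We prove all five parts of Theorems 1 and 2 of \cite{BH17}, with the same or smaller
error terms. We do not revisit their applications.

\medskip\noindent\textbf{Notation:}
Hilbert spaces are finite-dimensional, alphabets are finite, and logarithms are natural.
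We write $\cD(A)$ for the states on $A$, $|A|$ for its dimension, and superscripts for
marginals. The convex hull of the product states on $AB$ is $\Sep(A:B)$. A measurement
$\{M_y\}$ has finitely many outcomes and is identified with the channel
$\Lambda(Z)=\sum_y\tr(M_yZ)\,|y\rangle\langle y|$. A state on $AB$ is
\emph{$k$-extendible} if some state on $AB_1\ldots B_k$ has it as its marginal on every
pair $AB_j$. Averaging over permutations, we always take this extension to be symmetric
in the $B_j$.

A \emph{box} is a conditional distribution $p(x_1,\ldots,x_k|a_1,\ldots,a_k)$ of answers
given questions that is non-signaling: the law of the answers of any set of parties
depends only on their own questions. A two-party box is $k$-extendible if it is a
marginal of a box with $k$ interchangeable copies of the second party. The convex hull
of the two-party product boxes is $\LHV$.

Inputs to algorithms are explicit lists of matrices and probabilities. As in
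\cite{BH17}, running times disregard numerical precision, including that of
semidefinite programming.

\subsection{The Two de Finetti Theorems}

\begin{thm}[Brand\~ao--Harrow]\label{thm:bi}
Let $\rho\in\cD(A\ot B)$ be $k$-extendible, and let $\cE_m$, with $m\sim\mu$, be a
random channel from $A$ to $\tA$.
\begin{enumerate}
\item There is a $\sigma\in\Sep(A:B)$ such that every measurement $\Lambda$ on $B$
satisfies
\begin{equation}\label{eq:bi}
\E_{m\sim\mu}\bigl\|(\cE_m\ot\Lambda)(\rho-\sigma)\bigr\|_1\le\sqrt{\frac{2\ln|\tA|}{k}}.
\end{equation}
\item For a given $\Lambda$, a separable $\sigma$ satisfying \eqref{eq:bi} can be
computed classically in time polynomial in $|A|$, $|B|^k$ and the length of the input.
If $\Lambda$ has $\mathrm{poly}(|B|)$ outcomes, the algorithm reads only $\rho$ and
$\Lambda$.
\item Let $p(x,y|a,b)$ be a $k$-extendible box with $x\in X$, and let $\mu$ now be a
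distribution on the questions $a$. There is a $q\in\LHV$ such that every question $b$
satisfies
\[
\E_{a\sim\mu}\bigl\|p(\cdot,\cdot|a,b)-q(\cdot,\cdot|a,b)\bigr\|_1\le\sqrt{\frac{2\ln|X|}{k}}.
\]
\end{enumerate}
\end{thm}

A \emph{one-way test} on $A_1\ldots A_l$ is a channel $T$ that measures
$A_1,\ldots,A_{l-1}$ in turn and outputs the outcomes together with the untouched system
$A_l$. Each measurement may depend on the earlier outcomes.

\begin{thm}\label{thm:multi}
Let $1\le l\le k$.
\begin{enumerate}
\item For every permutation-invariant $\rho\in\cD(A^{\ot k})$ there is a probability
measure $\nu$ on $\cD(A)$ such that every one-way test $T$ satisfies
\[
\Bigl\|T\Bigl(\rho^{A_1\ldots A_l}-\int\tau^{\ot l}\,\nu(d\tau)\Bigr)\Bigr\|_1
\le\sqrt{\frac{l(l-1)\ln|A|}{k-l+1}}.
\]
\item Let $p$ be a permutation-invariant $k$-party box with answers in $X$, and let
$\mu_1,\ldots,\mu_l$ be distributions on questions, not necessarily equal. There is a
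probability measure $\nu$ on one-party boxes such that, for independent $a_i\sim\mu_i$,
the $l$-party marginal of $p$ satisfies
\[
\E_{a_1,\ldots,a_l}\Bigl\|p(\cdot|a_1,\ldots,a_l)-
\E_{r\sim\nu}\bigotimes_{i=1}^l r(\cdot|a_i)\Bigr\|_1
\le\sqrt{\frac{2(l-1)^2\ln|X|}{k-l+1}}.
\]
\end{enumerate}
\end{thm}

Theorem 2 of \cite{BH17} states the larger errors $\sqrt{2l^2\ln|A|/(k-l)}$ and
$\sqrt{2l^2\ln|X|/(k-l)}$. Its tests $\id\ot\Lambda_2\ot\cdots\ot\Lambda_l$ become
one-way tests when the subsystems are relabeled, so it follows from
Theorem~\ref{thm:multi}. For adaptive tests, Li and Smith~\cite{LS15} give
$\sqrt{2(l-1)^2\ln|A|/(k-l)}$. The constant in part~1 matches, after Pinsker's
inequality, the one that Berta, Gavalakis and Kontoyiannis~\cite[Corollary 2.4]{BGK23}
obtained for classical random variables.

\medskip\noindent\textbf{Proof idea:}
Let $\rho$ be $k$-extendible and at distance $\delta$ from $\Sep$. We claim that $A$ has
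entropy at least $k\delta^2/2$. Measure one copy of $B$ in any way at all. The resulting
states are $(k-1)$-extendible, and they average to $\rho$, so on average they are no
closer to $\Sep$. By induction, $A$ keeps entropy at least $(k-1)\delta^2/2$. On the
other hand, $\rho$ is at distance at least $\delta$ from the product of its own
marginals. By Pinsker's inequality, measuring $B$ can therefore remove $\delta^2/2$ of
the entropy of $A$. The two amounts add up to the claim.

For Theorem~\ref{thm:multi} we run an arbitrary test and apply the induction hypothesis
to the states that it leaves behind. The only measurements in the argument are those of
the test itself.

\medskip\noindent\textbf{Relation to previous work:}
Paying for correlation with entropy through Pinsker's inequality is the idea of
\cite{BH17}, who credit \cite{RT12,BKS14}, and we keep it. Our estimate \eqref{eq:test}
for a single test is essentially Lemma 2 of \cite{LS15} followed by monotonicity. Our
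rounding algorithm is that of \cite{BH17}, averaged over the number of measured systems.

What the induction replaces is the conditioning lemma. This appears as a nested
maximization in \cite{BH17} and as a greedy construction in \cite[Lemma 3]{LS15}. The
lecture notes \cite{BCHW16} instead fix the test and appeal to the minimax theorem. In
our argument the induction hypothesis bounds every test by one number, so the order of
the quantifiers needs no attention. The chain rule over the spare subsystems also
disappears, as does their division into blocks in \cite{LS15}. Using the hypothesis
after every single measurement, instead of once per block, is what improves the
constant.

The closest precedent is Yang's proof of monogamy~\cite{Yang06}. From the
Koashi--Winter duality he derives an inequality between two convex-roof entanglement
measures, and iterates it to bound the entropy of $A$ below by $k$ times one of them. As
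noted in \cite{BH17}, this implies \eqref{eq:bi} when $\cE_m=\id$. Our bipartite
induction has the same shape, but runs on the distance itself. It therefore needs no
purifications or entanglement measures, and it applies to random channels and to boxes.
We have not found the multipartite induction in the literature.

Recently Jeronimo, Wu and Xu~\cite{JWX26} and Bakshi and Rozos~\cite{BR26} proved de
Finetti theorems for fully interactive LOCC, which we do not reach. Their proofs are
longer and use the chain rule for quantum conditional mutual information. The first adds
a variant of the Petz recovery map, and the second a transcript inequality and the
greedy conditioning lemma.

\section{Proof of Theorem~\ref{thm:bi}}

Let $S(\rho)=-\tr\rho\ln\rho$, which lies between $0$ and the logarithm of the
dimension, and let $D(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma)$. Probability
distributions are regarded as diagonal states. We use four textbook facts.

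\begin{lem}\label{lem:facts}\mbox{}
\begin{enumerate}
\item[(a)] Classical labels:
$D\bigl(\bigoplus_y p_y\rho_y\,\big\|\,\bigoplus_y q_y\sigma_y\bigr)
=D(p\|q)+\sum_y p_y\,D(\rho_y\|\sigma_y)$.
\item[(b)] Averages: a random state $\tau$ with mean $\sigma$ satisfies
$\E\,D(\tau\|\sigma)=S(\sigma)-\E\,S(\tau)$.
\item[(c)] Pinsker's inequality: $\frac12\|\rho-\sigma\|_1^2\le D(\rho\|\sigma)$.
\item[(d)] Monotonicity: $D(\Lambda(\rho)\|\Lambda(\sigma))\le D(\rho\|\sigma)$ for
every measurement $\Lambda$.
\end{enumerate}
\end{lem}

The identities (a) and (b) follow by writing out the definition of $D$. For (c) and (d)
see \cite[Theorems 5.38 and 5.35]{Wat18}. Fact (d) is needed only in the next section.

If some subsystems are measured, the conditional state of the others averages to their
original marginal and inherits any permutation symmetry among them. The same is true
when some parties of a box answer questions: by the non-signaling condition, the others
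are left with a box whose average is their original marginal.

\begin{proof}[Proof of Theorem~\ref{thm:bi}]
\emph{Part 1:} For an operator $Z$ on $AB$ and a state $\alpha$ on $A$, put
\[
\|Z\|_\Lambda=\E_m\|(\cE_m\ot\Lambda)(Z)\|_1,\qquad
\Phi(\alpha)=\E_m\,S(\cE_m(\alpha))\in[0,\ln|\tA|].
\]
Let $\delta(\rho)$ be the distance from $\rho$ to $\Sep(A:B)$ in the seminorm
$\sup_\Lambda\|\cdot\|_\Lambda$. Since $\Sep(A:B)$ is compact and convex, the distance
is attained and $\delta^2$ is a convex function. It suffices to show that
\begin{equation}\label{eq:claim1}
\Phi(\rho^A)\ge\frac k2\,\delta(\rho)^2\qquad\text{for every $k$-extendible $\rho$.}
\end{equation}

Let $\Lambda$ be any measurement on $B$. Say that outcome $y$ has probability $p_y$ and
leaves $A$ in the state $\alpha_y$. Then $\cE_m\ot\Lambda$ sends $\rho$ to
$\bigoplus_y p_y\,\cE_m(\alpha_y)$ and $\rho^A\ot\rho^B$ to
$\bigoplus_y p_y\,\cE_m(\rho^A)$. Lemma~\ref{lem:facts}(a)--(c) and the convexity of the
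square give
\begin{equation}\label{eq:step}
\tfrac12\|\rho-\rho^A\ot\rho^B\|_\Lambda^2
\le\E_m\E_y\,D\bigl(\cE_m(\alpha_y)\,\big\|\,\cE_m(\rho^A)\bigr)
=\Phi(\rho^A)-\E_y\Phi(\alpha_y).
\end{equation}

We prove \eqref{eq:claim1} by induction on $k$. If $k>1$, apply $\Lambda$ to $B_k$ in a
symmetric extension of $\rho$. The state $\rho_y$ left on $AB_1$ is $(k-1)$-extendible,
has marginal $\alpha_y$ on $A$, and has mean $\rho$. The induction hypothesis and
convexity give
\[
\E_y\Phi(\alpha_y)\ge\tfrac{k-1}2\,\E_y\,\delta(\rho_y)^2\ge\tfrac{k-1}2\,\delta(\rho)^2 .
\]
If $k=1$, the outer inequality holds because $\Phi\ge0$. The last expression does not
depend on $\Lambda$, and $\rho^A\ot\rho^B$ is separable. Hence \eqref{eq:step} yields
\[
\tfrac12\delta(\rho)^2\le\sup_\Lambda\tfrac12\|\rho-\rho^A\ot\rho^B\|_\Lambda^2
\le\Phi(\rho^A)-\tfrac{k-1}2\,\delta(\rho)^2,
\]
which is \eqref{eq:claim1}.

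\medskip\noindent\emph{Part 2:}
We turn the induction into a recursion. Find a symmetric extension $\omega$ of $\rho$ by
semidefinite programming, in time $\mathrm{poly}(|A|,|B|^k)$. Let $\omega_y$ be the state
left on $AB_1\ldots B_{k-1}$ when $\Lambda$ is applied to $B_k$, and define the separable
state
\[
R_k(\omega)=\tfrac1k\,\rho^A\ot\rho^B+\tfrac{k-1}k\,\E_yR_{k-1}(\omega_y).
\]
Terms with coefficient $k-1$ are omitted when $k=1$. By convexity,
\[
\tfrac k2\|\rho-R_k(\omega)\|_\Lambda^2
\le\tfrac12\|\rho-\rho^A\ot\rho^B\|_\Lambda^2
+\E_y\,\tfrac{k-1}2\|\rho_y-R_{k-1}(\omega_y)\|_\Lambda^2\le\Phi(\rho^A).
\]
For the last inequality, bound the first term by \eqref{eq:step} and the second,
inductively, by $\E_y\Phi(\alpha_y)$. So $\sigma=R_k(\omega)$ satisfies \eqref{eq:bi}. If
$\Lambda$ has $\mathrm{poly}(|B|)$ outcomes, the recursion tree has
$\mathrm{poly}(|B|^k)$ leaves and we are done.

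A longer list $\Lambda=\{M_y\}$ of nonzero operators can be pruned at each node. For the
state $\rho$ at that node, $\|\rho-\rho^A\ot\rho^B\|_\Lambda=\sum_yg_y$, where
$g_y=p_y\,\E_m\|\cE_m(\alpha_y-\rho^A)\|_1$. Maximize $\sum_yc_yg_y$ over the polytope
$\{c\ge0:\sum_yc_yM_y=I\}$ by linear programming. There are $|B|^2$ real equations, so
an optimal vertex gives a measurement $\Lambda'=\{c_yM_y\}$ with at most $|B|^2$ nonzero
operators. The all-ones vector is feasible, so passing from $\Lambda$ to $\Lambda'$ does
not decrease the left side of \eqref{eq:step}. We may therefore branch on the outcome of
$\Lambda'$ and keep the same bound in $\|\cdot\|_\Lambda$.

\medskip\noindent\emph{Part 3:}
Read part~1 with the following dictionary.
\begin{center}
\begin{tabular}{ll}
\toprule
States & Boxes\\
\midrule
$\Sep(A:B)$ & $\LHV$\\
measurement $\Lambda$ & question $b$\\
$\cE_m(\alpha)$, with $m\sim\mu$ & $\alpha(\cdot|a)$, with $a\sim\mu$\\
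$\|Z\|_\Lambda$ & $\E_{a}\|Z(\cdot,\cdot|a,b)\|_1$\\
$\Phi(\alpha)$ & $\E_aS(\alpha(\cdot|a))\in[0,\ln|X|]$\\
\bottomrule
\end{tabular}
\end{center}
For fixed $b$, the non-signaling condition gives $p(x,y|a,b)=p_y\,\alpha_y(x|a)$ with
$p_y$ independent of $a$. The product of the marginals is $p_y\,\alpha(x|a)$, where
$\alpha=\E_y\alpha_y$. These are the forms used in \eqref{eq:step}. Asking $b$ of the
last party of the extension leaves a $(k-1)$-extendible box with first marginal
$\alpha_y$ and mean $p$, which is all that the induction uses.
\end{proof}

\section{Proof of Theorem~\ref{thm:multi}}

For $l=1$ the marginal is its own approximation. Fix $l\ge2$ and write $n=k-l+1$. Both
parts are proved by induction on $k\ge l$.

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
\emph{Part 1:} Let $\delta(\rho)$ be the distance, in the seminorm
$\sup_T\|T(\cdot)\|_1$, from the $l$-party marginal of $\rho$ to the compact convex set
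of mixtures $\int\tau^{\ot l}\nu(d\tau)$. As before, the distance is attained and its
square is a convex function of that marginal. Let $\sigma=\rho^{A_1}$. Since
$S(\sigma)\le\ln|A|$, it suffices to show that
\begin{equation}\label{eq:claim2}
S(\sigma)\ge n\eps,\qquad\text{where }\ \eps=\frac{\delta(\rho)^2}{l(l-1)}.
\end{equation}

Run any one-way test $T$ on $\rho$. After $j$ measurements, the remaining $k-j$
subsystems are in a random permutation-invariant state $\rho_j$. Its one-party marginal
$\sigma_j$ has mean $\sigma$, and $\sigma_0=\sigma$. Given the first $j$ outcomes, the
next measurement $\Lambda_{j+1}$ is determined. Its outcome has law
$\Lambda_{j+1}(\sigma_j)$, whereas on the input $\sigma^{\ot l}$ it would have law
$\Lambda_{j+1}(\sigma)$. Apply Pinsker's inequality and split off the outcomes one at a
time by Lemma~\ref{lem:facts}(a). Then use (d) and (b):
\begin{align}
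\tfrac12\bigl\|T(\rho^{A_1\ldots A_l}-\sigma^{\ot l})\bigr\|_1^2
&\le\sum_{j=0}^{l-2}\E\,D\bigl(\Lambda_{j+1}(\sigma_j)\,\big\|\,\Lambda_{j+1}(\sigma)\bigr)
+\E\,D(\sigma_{l-1}\|\sigma)\nonumber\\
&\le\sum_{j=1}^{l-1}\bigl(S(\sigma)-\E\,S(\sigma_j)\bigr).\label{eq:test}
\end{align}

For each $1\le j\le l-1$ we have
\begin{equation}\label{eq:floor}
\E\,S(\sigma_j)\ge(n-j)\,\eps .
\end{equation}
If $j\ge n$, this holds because $S\ge0$; this covers the base case $k=l$. If $j<n$, then
$\rho_j$ has at least $l$ subsystems, and the induction hypothesis gives
$S(\sigma_j)\ge(n-j)\,\delta(\rho_j)^2/(l(l-1))$. The $l$-party marginal of $\rho_j$
averages to that of $\rho$, so \eqref{eq:floor} follows by convexity.

Insert \eqref{eq:floor} into \eqref{eq:test} and take the supremum over $T$:
\[
\tfrac12\delta(\rho)^2\le\sum_{j=1}^{l-1}\bigl(S(\sigma)-n\eps+j\eps\bigr)
=(l-1)\bigl(S(\sigma)-n\eps\bigr)+\tfrac12\delta(\rho)^2 .
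\]
Canceling $\frac12\delta(\rho)^2$ gives \eqref{eq:claim2}.

\medskip\noindent\emph{Part 2:}
Let $\delta(p)$ be the distance from the $l$-party marginal of $p$ to the mixtures of
tensor powers of one-party boxes, in the seminorm
$\E_{a_1,\ldots,a_l}\|Z(\cdot|a_1,\ldots,a_l)\|_1$. Each $\mu_i$ defines its own entropy
of a one-party box $r$, and we add these up:
\[
H_i(r)=\E_{a\sim\mu_i}S(r(\cdot|a)),\qquad
\Phi(r)=H_2(r)+\cdots+H_l(r)\in[0,(l-1)\ln|X|].
\]
Let $q$ be the one-party marginal of $p$. It suffices to show that
\begin{equation}\label{eq:claim3}
\Phi(q)\ge n\eps,\qquad\text{where }\ \eps=\frac{\delta(p)^2}{2(l-1)}.
\end{equation}

Ask parties $1,\ldots,l$ the independent questions $a_i\sim\mu_i$ in turn. Let $P$ and
$Q$ be the laws of the $l$ question--answer pairs under $p$ and under $q^{\ot l}$, so
that $\delta(p)\le\|P-Q\|_1$. For $j<l$, let $q_j$ be the one-party marginal of the box
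left by $p$ after $j$ pairs; its mean is $q_0=q$. Given those pairs, the next one has law
$\mu_{j+1}(a)\,q_j(x|a)$ under $P$ and $\mu_{j+1}(a)\,q(x|a)$ under $Q$. By
Lemma~\ref{lem:facts}(a)--(c),
\[
\tfrac12\delta(p)^2\le D(P\|Q)=\sum_{j=1}^{l-1}\bigl(H_{j+1}(q)-\E\,H_{j+1}(q_j)\bigr)
\le\Phi(q)-\E\,\Phi(q_{l-1}).
\]
The last step is the concavity of entropy, since $q_j$ is the conditional mean of
$q_{l-1}$ given the first $j$ pairs.

As in \eqref{eq:floor}, we have $\E\,\Phi(q_{l-1})\ge(n-(l-1))\,\eps$. This is trivial if
$l-1\ge n$. Otherwise at least $l$ parties remain after $l-1$ pairs, and it follows from
the induction hypothesis and the convexity of $\delta^2$. Therefore
\[
\tfrac12\delta(p)^2\le\Phi(q)-n\eps+(l-1)\eps=\Phi(q)-n\eps+\tfrac12\delta(p)^2,
\]
which is \eqref{eq:claim3}.
\end{proof}

\section{Open Problems}

\begin{enumerate}
\item Inequality \eqref{eq:test} relies on each subsystem being measured only once. Is
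there a substitute for tests that return to a subsystem, strong enough to give the
theorem of \cite{JWX26} by the same induction?
\item Part 1 of Theorem~\ref{thm:bi} provides one separable state for all measurements,
but the state computed in part 2 depends on $\Lambda$. Can a state that works for every
$\Lambda$ be found in comparable time?
\end{enumerate}

\end{document}
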